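# A Cube-Root Barrier for the Multi-Color Secretary Problem with Several Hires

Claude

*Autonomous unpublished manuscript*

## Abstract

In the multi-color secretary problem, candidates can be compared only within their own group, and the best candidate of group $j$ is the best overall with known probability $p_j$. With one hire the optimal competitive ratio is at most $e$, and with $k$ equally likely groups it tends to $1$. We show that no constant guarantee extends to matroid or matching constraints. With the same objective and the same kind of offline benchmark, the optimal ratio over matroids is $\Theta((\max_j p_j)^{-1/3})$ for every prior. The lower bound holds even when each candidate applies to a single known position and each position takes one hire. For these constraints and equal priors, the optimal ratio is $(0.6325\ldots+o(1))k^{1/3}$. Equal treatment of the groups is harder still. When the best candidates of all groups can be hired together, the largest probability that can be guaranteed to each of them is $(0.7651\ldots+o(1))/\sqrt k$.

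## 1. Introduction

An employer who distrusts comparisons across groups may decide to rank candidates only against members of their own group. Correa, Cristi, Dütting & Norouzi-Fard (2021) studied this situation as the multi-color secretary problem, and their conclusions are encouraging. With $k$ equally likely groups, a single time threshold achieves the optimal competitive ratio $k^{1/(k-1)}$. This ratio improves as groups are added, and the optimal rule treats large groups almost identically. They proposed matchings and matroids as the next settings to study.

There is good reason to expect such an extension. With one color, bipartite matching with vertex arrivals is as easy as a single choice (Kesselheim et al., 2013). The matroid secretary conjecture is now a theorem (Singla, 2026), with the optimal constant $e$ and with comparisons alone (Huang, 2026). So incomparable groups cost only a constant, and so do matroid constraints.

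In this paper we show that the two together cost a polynomial factor, and we determine that factor.

### 1.1. Our Results

Call the best candidate of a color its *leader*. The algorithm hires a feasible set and succeeds if this set contains the best candidate overall. It competes with an offline algorithm that sees all within-color rankings but, like the online algorithm, cannot compare across colors.

Our main result is a lower bound of $(\kappa-o(1))(\max_j p_j)^{-1/3}$ as $\max_j p_j\to0$, where $\kappa=0.6325\ldots$ (Theorem 1). It holds for partition matroids with unit capacities, and hence for matchings. The constraint is known in advance, and every candidate can be hired.

The bound has the right order over matroids for every prior (Theorem 2). For equal priors and unit-capacity partition matroids, the constant $\kappa$ is also exact. For equal priors we further obtain the upper bounds $(0.694+o(1))k^{1/3}$ on all matroids and $(0.874+o(1))k^{1/3}$ on all matchings (Theorem 3).

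We then turn to fairness. Even if all leaders can be hired together, some leader may have to be hired with probability $O(1/\sqrt k)$, and we find the exact constant (Theorem 4). Consequently, for equal priors, every algorithm with a ratio of the optimal order sometimes favors one leader over another by a factor $\Omega(k^{1/6})$.

Finally, if candidates other than leaders also have value, given by a known nonincreasing function of their rank, the optimal ratio over matroids lies between $k$ and $ek$ (Theorem 5).

The upper bounds in Theorems 2 and 5 use Huang's theorem. All other proofs are self-contained.

## 2. The Multi-Color Secretary Problem with Several Hires

There are $n$ candidates, divided into $k$ nonempty colors. Each color has a hidden strict ranking, fixed before the arrivals, and $b_j$ denotes the leader of color $j$. The priors $p_1\ge\dots\ge p_k$ sum to one, and $b_j$ is the best candidate overall with probability $p_j$. A downward-closed family of *feasible* sets is given, and it contains all singletons.

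The algorithm knows the colors, the priors and the feasible sets. When a candidate arrives, it sees the candidate's identity and how the candidate compares with earlier arrivals of the same color. It must then hire or reject, keeping the hired set $S$ feasible. The value of $S$ is the probability that it contains the best candidate overall,
$$\sum_{j} p_j\,\mathbf 1[b_j\in S].$$
If only singletons are feasible, this is the problem of Correa et al. (2021). With one color and a cardinality constraint, it is the several-choice problem of Gilbert & Mosteller (1966).

Earlier work on incomparable candidates mostly concerns one hire (Kumar et al., 2011; Garrod & Morris, 2011; Benomar et al., 2024) or parallel queues (Feldman & Tennenholtz, 2012). Salem & Gupta (2024) select several candidates from a partial order and obtain ratios linear in its width, but their benchmark knows the hidden scores. Papasotiropoulos & Pishbin (2025) study fair multiple selection in a different model, with voters who report cardinal utilities.

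The closest construction to ours is that of Hoefer & Kodric (2017). They also use a partition matroid with one crowded part and many parts that each hide one valuable element. Their candidates are totally ordered, and their polynomial lower bound applies only to threshold algorithms that ignore the structure of the matroid. Ours applies to all online algorithms. We know of no earlier super-constant lower bound for the present problem under matroid constraints.

### 2.1. Key Definitions

**Competitive ratio.** Let $\mathrm{OPT}$ be the largest value of a feasible set, and let $\mathrm{ALG}$ be the value of the hired set.

**Definition 1** (competitive ratio). Fix $\mathbf p$ and a class of constraints. An online algorithm is *$\beta$-competitive* if $\mathrm{OPT}\le\beta\,\mathbf E[\mathrm{ALG}]$ for all group sizes, all constraints in the class and all rankings.

**Constraints.** In a *position constraint*, each candidate applies to exactly one position and each position takes at most one hire. This is a partition matroid with unit capacities. It is also a matching constraint, in which the candidates are the edges of disjoint stars.

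**Uniform arrival times.** Candidates arrive at independent uniform times in $[0,1]$. This model is equivalent to uniformly random order (Correa et al., 2021). A candidate is a *record* if it beats all earlier arrivals of its color.

**Constants.** Dawson's function $D(x)=e^{-x^2}\int_0^xe^{y^2}dy$ satisfies $D'=1-2xD$. On $(0,\infty)$ it is positive and tends to zero at both ends, and $D''=-2D<0$ wherever $D'=0$. It therefore has a unique maximizer $\xi=0.92413\ldots$. We have $2\xi D(\xi)=1$, and $2xD(x)<1$ for $0\le x<\xi$. Put
$$\gamma=\sqrt2\,D(\xi)=\frac1{\sqrt2\,\xi}=0.7651\ldots,\qquad \kappa=\tfrac13\Big(\frac2\gamma\Big)^{2/3}=\tfrac23\,\xi^{2/3}=0.6325\ldots$$

### 2.2. The Lower Bound

**Theorem 1** (lower bound, general probabilities). *For every $k$ and $\mathbf p$ there is a position constraint, with a number of candidates polynomial in $k$, on which no online algorithm is better than*
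$$(\kappa-o(1))\,p_1^{-1/3}\text{-competitive.}$$
*Here $o(1)\to0$ as $p_1\to0$, uniformly in $k$ and $\mathbf p$.*

The single-choice algorithm does well because it can wait until almost the end, when nearly every record is a leader. Our construction sends almost all leaders to one position, where only one of them can be hired. Each other position receives one leader and many runners-up. A runner-up that arrives before its own leader looks like a leader, so the algorithm must choose between filling the position wrongly and waiting too long.

**Blocks.** A *block of size $L$* consists of $L$ colors. Each color $j$ in it has one *specialist* $s_j$ and $N=L^4$ *generalists*. The generalists of each color are ranked uniformly at random, independently across colors. A color $J$ of the block is drawn uniformly. The specialist $s_J$ is ranked first in its color, and every other specialist is ranked second in its color.

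**Lemma 1.** *Suppose that an instance contains a block of size $L$, and that all other rankings are independent of the block. An online algorithm that hires at most one specialist of the block hires $s_J$ with probability at most*
$$\varepsilon(L):=\gamma L^{-1/2}+3L^{-3/4}.$$

The proof derives linear constraints on the hiring probabilities and exhibits a dual solution, in the manner of Buchbinder et al. (2014). We obtain the constraints by comparison with an input in which no specialist is a leader.

*Proof.* Let $\mathbf P_j$ be the law of the process given $J=j$. Let $\mathbf P_0$ be the law when all $L$ specialists are ranked second. Write $\tau_j$ for the arrival time of $s_j$, and set
$$h_j(t)=\mathbf P_j(s_j\text{ is hired}\mid\tau_j=t),\qquad f(u)=\frac1L\sum_jh_j(1-u).$$
The probability to be bounded is $\int_0^1f$. Let $F_t$ be the event that no specialist of the block is hired strictly before time $t$.

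*Step 1: a hire requires a vacancy.* Until $s_j$ arrives, the algorithm's observations have the same law under $\mathbf P_j$ and $\mathbf P_0$. Moreover, given $\tau_j\ge t$, the observations before time $t$ do not depend on $\tau_j$. Hence
$$h_j(t)\le\mathbf P_0(F_t\mid\tau_j=t)=\frac{\mathbf P_0(F_t,\ \tau_j\ge t)}{1-t}.$$
The number $M_t$ of specialists with $\tau_j\ge t$ is $\mathrm{Bin}(L,1-t)$, so $\mathbf E|M_t-L(1-t)|\le\sqrt{L(1-t)}$. Summing over $j$ with $t=1-u$ gives
$$f(u)\le\frac{\mathbf E_0[\mathbf 1_{F_{1-u}}M_{1-u}]}{Lu}\le\mathbf P_0(F_{1-u})+(Lu)^{-1/2}.\tag{1}$$

*Step 2: hiring leaders entails hiring runners-up.* Fix all arrival times, with $\tau_j=t$. Let $W$ be the fraction of the generalists of color $j$ that arrive after $t$.

Under $\mathbf P_0$, the specialist $s_j$ is a record exactly when the best generalist of its color has not yet arrived. This has probability $W$. Given this event, the generalists of color $j$ that have arrived are in uniformly random order, and all are below $s_j$. The observations up to and including time $t$ then have the same law as under $\mathbf P_j$.

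We now average over the other arrival times. Since $NW\sim\mathrm{Bin}(N,1-t)$, we have $\mathbf E|W-(1-t)|\le1/(2\sqrt N)$, and so
$$\mathbf P_0(s_j\text{ is hired}\mid\tau_j=t)\ge\mathbf E_j\big[W\,\mathbf 1[s_j\text{ is hired}]\,\big|\,\tau_j=t\big]\ge(1-t)h_j(t)-\frac1{2L^2}.$$
At most one specialist is hired. Summing over $j$ and integrating over $t<1-u$ therefore gives
$$\mathbf P_0(F_{1-u})\le1-L\int_u^1vf(v)\,dv+\frac1{2L}.$$
Together with (1), this shows that for $0<u\le1$,
$$f(u)+L\int_u^1vf(v)\,dv\le1+\frac1{2L}+(Lu)^{-1/2}.\tag{2}$$

*Step 3: the dual solution.* Let $\sigma=\sqrt{L/2}$ and $u^*=\xi/\sigma$, and define
$$Y(u)=\frac{D(\sigma\min\{u,u^*\})}{\sigma},\qquad y=Y'.$$
For $u\le u^*$ we have $y(u)=1-LuY(u)\in[0,1]$. For $u>u^*$ we have $y(u)=0$ and $LuY(u)\ge2\xi D(\xi)=1$. Thus $y(u)+LuY(u)\ge1$ for all $u\ge0$. Also $Y\le\gamma/\sqrt L$.

Multiply (2) by $y(u)$, integrate over $[0,1]$, and exchange the order of integration. This gives
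$$\int_0^1f\le\int_0^1f(v)\big(y(v)+LvY(v)\big)\,dv\le\Big(1+\frac1{2L}\Big)\frac\gamma{\sqrt L}+\int_0^{u^*}\frac{du}{\sqrt{Lu}}.$$
The last integral equals $2(\sqrt2\,\xi)^{1/2}L^{-3/4}<2.3L^{-3/4}$, and $\gamma/(2L^{3/2})<0.4L^{-3/4}$. ∎

*Proof of Theorem 1.* Let $L=\lceil(\gamma/(2p_1))^{2/3}\rceil$, so that $L\le1/p_1\le k$ for small $p_1$. Split the first $mL$ colors into $m=\lfloor k/L\rfloor$ independent blocks of $L$ consecutive colors. The specialists of block $g$ apply to position $g$, and all generalists apply to position $0$. Each leftover color has one candidate, who applies to position $0$. The constraint is fixed, and only the rankings are random.

The offline optimum can hire the leading specialist of every block. The leftover colors have total prior at most $Lp_1$, so
$$\mathbf E[\mathrm{OPT}]\ge\frac{1-Lp_1}{L}=\frac{1-o(1)}L.$$

For an online algorithm, position $0$ contributes at most $p_1$. By Lemma 1, position $g$ contributes at most $\varepsilon(L)$ times the largest prior in block $g$. For $g\ge2$, that prior is at most the average prior in block $g-1$. The largest priors of the blocks therefore sum to at most $p_1+1/L$, and
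$$\mathbf E[\mathrm{ALG}]\le p_1+\varepsilon(L)\Big(p_1+\frac1L\Big)=(1+o(1))\big(p_1+\gamma L^{-3/2}\big)=(3+o(1))\,p_1.$$
A $\beta$-competitive algorithm satisfies $\mathbf E[\mathrm{OPT}]\le\beta\,\mathbf E[\mathrm{ALG}]$ for these random rankings as well. Hence $\beta\ge(1-o(1))/(3p_1L)=(\kappa-o(1))p_1^{-1/3}$. ∎

The loss is already visible with few positions. For equal priors and fixed $m$, take $m$ blocks of size $L=\lfloor k/m\rfloor\ge2$. The optimum hires $m+1$ leaders, while an online algorithm hires at most $1+m\varepsilon(L)$ in expectation. As $k\to\infty$, the ratio with $m+1$ positions is thus at least $m+1-o(1)$.

### 2.3. Matching Online Algorithms

Both of our algorithms use a short final window. Given $\delta$, put $t_0=1-\delta$, and call a candidate *late* if it arrives in $[t_0,1]$.

#### 2.3.1. General Probabilities

We use the following result.

**Theorem H** (Huang, 2026, Theorem 1). *Let the elements of a totally ordered matroid arrive at independent uniform times in $[0,1]$. There is an online algorithm that accepts an independent set containing each element of the greedy basis with probability at least $1/e$. It uses only comparisons and independence queries on elements that have arrived.*

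Order all candidates first by color, with color $1$ at the top, and then by rank within the color. This order can be evaluated online. Call a candidate *eligible* if it is late and beats all candidates of its color that are not late.

> **Algorithm 1** Filter, with $\delta=\frac23p_1^{1/3}$
>
> With probability $1/2$, hire only the first record of color $1$ after time $1/e$.
>
> Otherwise, run the algorithm of Theorem H on the eligible candidates, using the order above and rescaling $[t_0,1]$ to $[0,1]$.

**Theorem 2** (competitive ratio, general probabilities). *For every $\mathbf p$, Algorithm 1 is $3e\,p_1^{-1/3}$-competitive on all matroids. The optimal ratio over matroids is therefore $\Theta(p_1^{-1/3})$, with absolute constants.*

*Proof.* The first branch is the classic rule (Dynkin, 1963) and has expected value at least $p_1/e$.

For the second branch, give each candidate the prior of its color as a weight $w$. Let $G(S)$ be the greedy basis of $S$, which has maximum weight among the independent subsets of $S$. Let $\Lambda$ be the set of leaders, and let $Z$ be the set of eligible candidates that are not leaders. The $i$-th best candidate of a color is eligible exactly when the top $i$ candidates of that color are all late. Hence
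$$\mathbf E[w(Z)]\le\sum_jp_j\sum_{i\ge2}\delta^i=\frac{\delta^2}{1-\delta}.$$

Let $K_j$ be the event that $b_j\in G(\Lambda\cup Z)$. It says that $b_j$ is not spanned by the members of $\Lambda\cup Z$ of colors $1,\dots,j-1$. It is therefore independent of the arrival time of $b_j$. If $K_j$ occurs and $b_j$ is late, then $b_j$ belongs to the greedy basis of the eligible set, since that set is contained in $\Lambda\cup Z$.

Given the set of late candidates, the eligible set is fixed, and its arrival times are independent and uniform in $[t_0,1]$. By Theorem H, the second branch has expected value at least
$$\frac\delta e\sum_jp_j\mathbf P(K_j)\ge\frac\delta e\,\mathbf E\big[w(G(\Lambda\cup Z))-w(Z)\big]\ge\frac1e\Big(\delta\,\mathrm{OPT}-\frac{\delta^3}{1-\delta}\Big).$$
Since $\delta\le2/3$, we have $\delta^3/(1-\delta)\le\frac89p_1$. Averaging the two branches gives $\mathbf E[\mathrm{ALG}]\ge\delta\,\mathrm{OPT}/(2e)$, as claimed.

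The second statement follows from Theorem 1 and the fact that every ratio is at least $1$. ∎

#### 2.3.2. Equal Probabilities

For equal priors it suffices to take the single-threshold rule of Correa et al. (2021), let it continue after the first hire, and move its threshold.

> **Algorithm 2** LateGreedy($\delta$)
>
> Hire every late record that keeps the hired set feasible.

Call a constraint *$\ell$-blocking* if, for all feasible sets $A$ and $B$, at most $\ell|A|$ elements $b\in B$ make $A\cup\{b\}$ infeasible. A matroid is $1$-blocking, because $A$ spans at most $|A|$ elements of an independent set. An intersection of $\ell$ matroids is therefore $\ell$-blocking. Matchings in any graph, with edges as candidates, are $2$-blocking.

**Theorem 3** (competitive ratio, equal probabilities). *Let $\mathbf p=(1/k,\dots,1/k)$ and $k\to\infty$.*

1. *On position constraints, Algorithm 2 with $\delta=2\xi^{4/3}k^{-1/3}$ is $(\kappa k^{1/3}+O(1))$-competitive. By Theorem 1, the constant $\kappa$ is optimal.*
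2. *For fixed $\ell$, Algorithm 2 with $\delta=(3/(\ell k))^{1/3}$ is $((\ell k/3)^{1/3}+O(1))$-competitive on $\ell$-blocking constraints.*

In both parts, the first late record is almost always a leader, and this pays for the losses caused by later mistakes. Call a late record that is not a leader a *decoy*. Let $e_1$ be the first late record, if there is one. Let $Q_j(t)$ be the event that no record of color $j$ arrives in $[t_0,t)$.

**Lemma 2.** *Let $\delta\le1/2$ and $t_0\le t\le1$. For every color $j$ the following hold.*

(a) *The expected number of decoys of color $j$ before time $t$ is at most*
$$z(t):=\frac{\delta^2-(1-t)^2}{2t_0}\le\delta^2.$$

(b) *$\mathbf P(Q_j(t))\ge t_0$. The same bound holds given that $b_j$ arrives at time $t$.*

(c) *The candidate $e_1$ has color $j$ with probability at most $1/(kt_0)$. It exists and is a leader with probability at least $1-\delta/t_0-t_0^k$.*

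*Proof.* If the $i$-th best candidate of a color arrives at time $s$, it is a record with probability $(1-s)^{i-1}$. So within the window, the records of one color have intensity at most $1/s\le1/t_0$. Its decoys have intensity at most $(1-s)/s\le(1-s)/t_0$. Integration gives (a).

With or without the conditioning in (b), the best candidate of color $j$ to arrive before $t$, if there is one, has a uniform arrival time in $[0,t)$. The event $Q_j(t)$ fails only if that candidate is late. This proves (b).

A record of color $j$ at time $s$ can be $e_1$ only if none of the other $k-1$ leaders arrives in $[t_0,s)$. This event is independent of color $j$ and has probability $(1-(s-t_0))^{k-1}$, whose integral over the window is at most $1/k$. Multiplying by the two intensity bounds shows that $e_1$ has color $j$ with probability at most $1/(kt_0)$, and is a decoy of color $j$ with probability at most $\delta/(kt_0)$. Finally, $e_1$ exists whenever some leader is late. This proves (c). ∎

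*Proof of Theorem 3.* Let $B$ be a largest feasible set of leaders, and let $r=|B|$. Let $X$ be the expected number of leaders hired. We must bound $r/X$. Let $H$ be the event that $e_1$ exists and is a leader. The algorithm always hires $e_1$, and $\delta=\Theta(k^{-1/3})$, so Lemma 2(c) gives
$$X\ge\mathbf P(H)\ge1-O(\delta).\tag{3}$$
It suffices to prove that
$$X\ge(1-O(\delta))\frac r\beta-O(\delta),\tag{4}$$
where $\beta=\kappa k^{1/3}$ in part 1 and $\beta=1/\delta$ in part 2. Indeed, using (3) if $r\le\beta$ and (4) otherwise, we get $X\ge(1-O(\delta))r/\beta$. Since $\delta\beta=O(1)$, the ratio is then at most $\beta+O(1)$.

*Part 1.* Put $r^*=3\kappa k^{1/3}$. Then $k\delta^2/2=\xi^2r^*$ and $\delta r^*=4\xi^2$.

The members of $B$ apply to distinct positions $g(b)$. Let $E_b$ be the event that $b$ is late and that no decoy for position $g(b)$ arrives before $b$. On $E_b$, this position is filled by a leader.

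Let $q_{j,b}(t)$ be the probability that a decoy of color $j$ for position $g(b)$ arrives before time $t$. By Lemma 2(a), $\sum_{b\in B}q_{j,b}(t)\le z(t)\le\delta^2$. For $q\le\delta^2$ we have $1-q\ge e^{-q/(1-\delta^2)}$. Applying Lemma 2(b) to the color of $b$, and independence to the other colors, gives
$$\mathbf P(E_b)\ge t_0\int_{t_0}^1\exp\Big(-\frac{\sum_jq_{j,b}(t)}{1-\delta^2}\Big)dt.$$
Set $\theta=1/(t_0(1-\delta^2))=1+O(\delta)$ and $a(v)=\xi^2(1-v^2)$. Jensen's inequality over $b\in B$, followed by the substitution $t=1-\delta v$, gives
$$\sum_{b\in B}\mathbf P(E_b)\ge t_0\,r\delta\int_0^1\exp\Big(-\frac{\theta r^*}r\,a(v)\Big)dv.$$

To estimate this integral, note first that
$$\int_0^1e^{-a}\,dv=\frac{D(\xi)}\xi=\frac1{2\xi^2}.\tag{5}$$
Integrating the identity $(ve^{-a})'=(1+2\xi^2-2a)e^{-a}$ over $[0,1]$ then gives $\int_0^1ae^{-a}\,dv=1/(4\xi^2)$. By the tangent inequality $e^{-\lambda a}\ge e^{-a}(1+a-\lambda a)$, with $\lambda=\theta r^*/r$,
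$$\sum_{b\in B}\mathbf P(E_b)\ge t_0\,\delta\,\frac{3r-\theta r^*}{4\xi^2}=t_0\Big(\frac{3r}{r^*}-\theta\Big).\tag{6}$$

It remains to add the position filled by $e_1$ without counting it twice. Let $O_b$ be the event that $b$ is late and $e_1$ applies to $g(b)$. The number of leaders hired is at least
$$\sum_b\mathbf 1_{E_b}+\mathbf 1_H-\sum_b\mathbf 1_{O_b}.$$
Suppose that $b$ has color $j$, and let $e_1^{(j)}$ be the first late record among the other colors. On $O_b$, either $e_1$ has color $j$, or $b$ is late and $e_1^{(j)}$ applies to $g(b)$. Now $e_1^{(j)}$ is independent of color $j$, and it equals $e_1$ on $Q_j(1)$. By Lemma 2(b,c),
$$\mathbf P(O_b)\le\frac1{kt_0}+\delta\,\mathbf P\big(e_1^{(j)}\text{ applies to }g(b)\big)\le\frac1{kt_0}+\frac\delta{t_0}\,\mathbf P\big(e_1\text{ applies to }g(b)\big).$$
Hence $\sum_b\mathbf P(O_b)\le r/(kt_0)+\delta/t_0$. Combining this with (3) and (6) gives
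$$X\ge t_0\,\frac{3r}{r^*}-\frac r{kt_0}-O(\delta).$$
This implies (4), because $r^*/3=\beta$ and $\beta/k=O(\delta^2)$.

*Part 2.* Let $A_t$ be the set hired before time $t$. Let $A_t^{(j)}$ be the corresponding set in the run from which color $j$ is deleted. The set $A_t^{(j)}$ is independent of color $j$, and it equals $A_t$ on $Q_j(t)$. For $b=b_j\in B$, the two forms of Lemma 2(b) give
$$\mathbf P(b\text{ is hired})\ge\int_{t_0}^1t_0\,\mathbf P\big(A_t^{(j)}\cup\{b\}\text{ is feasible}\big)\,dt$$
and
$$\mathbf P\big(A_t\cup\{b\}\text{ is infeasible}\big)\ge t_0\,\mathbf P\big(A_t^{(j)}\cup\{b\}\text{ is infeasible}\big).$$
Therefore
$$\mathbf P(b\text{ is hired})\ge\int_{t_0}^1\Big(t_0-\mathbf P\big(A_t\cup\{b\}\text{ is infeasible}\big)\Big)dt.$$

Let $X_B$ be the expected number of hires from $B$. We have $\mathbf E|A_t|\le X+kz(t)$ and $\int_{t_0}^1z=\delta^3/(3t_0)$. Summing over $b\in B$ and using the blocking property gives
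$$X_B\ge t_0\delta r-\ell\int_{t_0}^1\mathbf E|A_t|\,dt\ge t_0\delta r-\ell\delta X-\frac1{t_0}.$$
Also $X\ge X_B+\mathbf P(H)-\mathbf P(e_1\in B)$, and $\mathbf P(e_1\in B)\le r/(kt_0)$ by Lemma 2(c). With (3), we obtain
$$(1+\ell\delta)X\ge t_0\delta r-\frac r{kt_0}-O(\delta),$$
which implies (4). ∎

### 2.4. Fairness

Correa et al. (2021) measure fairness by each color's share of the selections. With several hires, shares can be padded with worthless candidates, so we compare the chances of the leaders instead.

Call an instance *conflict-free* if the set of all $k$ leaders is feasible. On such an instance the offline optimum can hire every leader, so it faces no trade-off between value and fairness.

**Theorem 4** (the worst-off color). *As $k\to\infty$, the following hold.*

1. *There is a position constraint with $k$ colors such that every online algorithm, on some conflict-free ranking, hires some leader with probability at most $\varepsilon(k)=(\gamma+o(1))/\sqrt k$.*
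2. *On every conflict-free instance, under any downward-closed constraint, Algorithm 2 with $\delta=\xi\sqrt{2/k}$ hires each leader with probability at least $(\gamma-o(1))/\sqrt k$.*

*Proof.* For part 1, take a single block of size $k$. The generalists of color $j$ apply to position $j$, and all specialists apply to position $0$. Exactly one specialist is a leader, so every ranking in the support is conflict-free. By Lemma 1 and averaging, on one of these rankings the leader $s_J$ is hired with probability at most $\varepsilon(k)$.

For part 2, a late leader is hired whenever no decoy precedes it, because all earlier hires are then leaders. We have $k\delta^2/2=\xi^2$. Define $\theta$ and $a(v)$ as in the proof of Theorem 3. By Lemma 2(a,b) and (5), this event has probability at least
$$t_0\int_{t_0}^1(1-z(t))^{k-1}dt\ge t_0\,\delta\int_0^1e^{-\theta a(v)}dv=(1-o(1))\frac\delta{2\xi^2}=\frac{\gamma-o(1)}{\sqrt k}.\qquad∎$$

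Call an algorithm *$\alpha$-balanced* if, on every conflict-free instance with a position constraint, the hiring probabilities of any two leaders are within a factor $\alpha$ of each other.

**Corollary 1** (cost of equal treatment). *An $\alpha$-balanced algorithm has competitive ratio at least $(1/\gamma-o(1))\sqrt k/\alpha$ on position constraints. In particular, for equal priors, every $O(k^{1/3})$-competitive algorithm needs $\alpha=\Omega(k^{1/6})$.*

*Proof.* On the ranking from Theorem 4(1), $\mathrm{OPT}=1$, while every leader is hired with probability at most $\alpha\,\varepsilon(k)$. ∎

## 3. Rank-Dependent Values

One might suspect that the lower bound depends on runners-up having no value. We therefore consider a more general objective. The $i$-th best candidate of color $j$ has a known value $u_{j,i}$, where $u_{j,1}\ge u_{j,2}\ge\dots\ge0$. The value of a set is the sum of the values of its members. The algorithm still observes only comparisons within colors.

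Section 2 is the case $u_{j,1}=p_j$ and $u_{j,i}=0$ for $i\ge2$. In the general case, ignoring all colors but one is optimal up to a factor $e$.

**Theorem 5** (rank-dependent values). *For every $k$, the optimal competitive ratio over all matroids and all such values lies between $k$ and $ek$. The lower bound holds for position constraints, with $0/1$ values that are the same for all colors.*

*Proof.* For the upper bound, choose a uniformly random color and apply Theorem H to it. The optima of the $k$ individual colors sum to at least $\mathrm{OPT}$, so the expected value is at least $\mathrm{OPT}/(ek)$.

For the lower bound, fix integers $R>m$ and a number $\eta\in(0,1)$. The top $R$ candidates of each color have value $1$, and the rest have value $0$. Each color has $2R$ generalists, who apply to position $0$ and are ranked uniformly at random. It also has $m$ specialists, one for each of the positions $1,\dots,m$.

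The specialists of a color are consecutive in its ranking, in a fixed order. In one uniformly random color $J$, exactly $R-m$ generalists rank above them. In every other color, exactly $R$ do. Thus only the specialists of color $J$ have value, and $\mathrm{OPT}\ge m$.

Let $\mathbf P_j$ be the law given $J=j$. Let $\mathbf P_0$ be the law when $R$ generalists rank above the specialists in every color. Consider the generalists of color $j$ that arrive by time $1-\eta$. Let $U$ and $V$ count those ranked above and below the specialists, respectively.

Given $(U,V)$, the observations up to time $1-\eta$ have the same law under $\mathbf P_j$ and $\mathbf P_0$. Indeed, the ranked list of these generalists is a uniformly random sequence of $U+V$ distinct labels, their arrival times are independent and uniform, and the specialists sit after the first $U$ of them.

The variables $U$ and $V$ are independent binomials with success probability $1-\eta$. Their numbers of trials are $(R-m,R+m)$ under $\mathbf P_j$ and $(R,R)$ under $\mathbf P_0$. For fixed $m$ and $\eta$, the total variation distance between these two laws tends to zero as $R\to\infty$.

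Now fix a position $g\ge1$. Under $\mathbf P_0$, the probabilities of filling it from each of the $k$ colors sum to at most one. Hence, in the actual instance, it is filled from color $J$ by time $1-\eta$ with probability at most $1/k+o(1)$. The specialist of color $J$ for this position arrives later with probability $\eta$. Counting at most $1$ for position $0$, we obtain
$$\mathbf E[\mathrm{ALG}]\le1+m\Big(\frac1k+\eta+o(1)\Big).$$
Let $R\to\infty$, then $\eta\to0$ and $m\to\infty$. ∎

## 4. Conclusion and Open Problems

The single-choice guarantees for the multi-color secretary problem do not extend to several positions. Equal priors give a ratio tending to $1$ with one hire, but a ratio of order $k^{1/3}$ under matroid or matching constraints. Equal treatment of the leaders raises it to at least order $\sqrt k$.

Three questions remain open.

- For equal priors and general matroids, we locate the leading constant only between $\kappa=0.6325\ldots$ and $3^{-1/3}=0.6933\ldots$. Are position constraints the worst case?
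- For matchings, our upper bound requires equal priors. Is the ratio $O(p_1^{-1/3})$ for every prior?
- For arbitrary downward-closed constraints, one decoy can block many leaders. Does the exponent then exceed $1/3$?

## References

Benomar, Z., Chzhen, E., Schreuder, N., and Perchet, V. Addressing bias in online selection with limited budget of comparisons. In *NeurIPS*, 2024.

Buchbinder, N., Jain, K., and Singh, M. Secretary problems via linear programming. *Mathematics of Operations Research*, 39(1):190–206, 2014.

Correa, J., Cristi, A., Dütting, P., and Norouzi-Fard, A. Fairness and bias in online selection. In *ICML*, PMLR 139, 2021.

Dynkin, E. B. The optimum choice of the instant for stopping a Markov process. *Soviet Mathematics Doklady*, 4:627–629, 1963.

Feldman, M. and Tennenholtz, M. Interviewing secretaries in parallel. In *EC*, pp. 550–567, 2012.

Garrod, B. and Morris, R. The secretary problem on an unknown poset. arXiv:1107.1379, 2011.

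Gilbert, J. P. and Mosteller, F. Recognizing the maximum of a sequence. *Journal of the American Statistical Association*, 61:35–73, 1966.

Hoefer, M. and Kodric, B. Combinatorial secretary problems with ordinal information. arXiv:1702.01290, 2017.

Huang, Z. Settling the matroid secretary problem. arXiv:2609.30421, 2026.

Kesselheim, T., Radke, K., Tönnis, A., and Vöcking, B. An optimal online algorithm for weighted bipartite matching and extensions to combinatorial auctions. In *ESA*, pp. 589–600, 2013.

Kumar, R., Lattanzi, S., Vassilvitskii, S., and Vattani, A. Hiring a secretary from a poset. In *EC*, pp. 39–48, 2011.

Papasotiropoulos, G. and Pishbin, Z. Fairness in the multi-secretary problem. arXiv:2511.23097, 2025.

Salem, J. and Gupta, S. Secretary problems with biased evaluations using partial ordinal information. *Management Science*, 2024. doi:10.1287/mnsc.2023.4926.

Singla, S. The matroid secretary conjecture is true. arXiv:2609.14555, 2026.
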